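# First-Order Improvement on Singular Value Shrinkage Priors in Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $n\times m$ normal mean matrix with $m\ge2$ and $n\ge m+2$, Matsuda and Komaki (2017) found priors that improve on the singular value shrinkage prior asymptotically, by an amount of order $N^{-2}$ in the sample size $N$. Using priors that are rescaled with $N$, we raise the improvement to order $N^{-1}$ at every matrix of rank at most $m-2$, with dominance holding at every matrix and every sample size. In estimation, an explicit prior achieves this. We then study how large the improvement can be. At rank $r$, the normalized risk of the singular value shrinkage prior tends to $r(n+m-r)+d_r$, where $d_r=(m-r)(m-r+1)$. We construct a dominating estimator that reduces $d_r$ to less than $\min\{d_r,75e^{-d_r/47}\}$ for all $r\le m-2$ at once. No dominating estimator reduces it below $e^{-10d_r}$ locally uniformly. Complete class theorems then give priors, not in closed form, with the same gains in estimation and in prediction.

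## 1 Introduction

Let $Y\in\mathbb R^{n\times m}$ have independent entries $Y_{ij}\sim\mathrm N(M_{ij},N^{-1})$, where $m\ge2$ and $k=n-m-1\ge1$. An estimator of $M$ is assessed by the risk
$$R_N(\hat M,M)=\mathrm E_M\|\hat M-M\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. Efron and Morris (1972) improved on $\hat M=Y$ by an estimator that shrinks each singular value. Efron and Morris (1976) obtained a further improvement from an extra scalar shrinkage term.

A Bayesian counterpart of the first estimator is given by the singular value shrinkage prior of Matsuda and Komaki (2015),
$$\pi_{\rm SVS}(M)=\det(M^\top M)^{-k/2}.$$
Its generalized Bayes estimator $\hat M_{\rm SVS}$ is minimax. We measure improvement on it by the gain
$$G_N(\hat M,M)=R_N(\hat M_{\rm SVS},M)-R_N(\hat M,M).$$

Matsuda and Komaki (2017, Theorem 1) showed that multiplying $\pi_{\rm SVS}$ by a suitable negative power of $\|M\|$ yields asymptotic dominance. For the best factor $\|M\|^{-\gamma}$, their expansion at a full-rank $M$ gives
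$$N^2G_N\to\frac{\gamma^2}{\|M\|^2},\qquad \gamma=m^2+m-2;\tag{1}$$
see Matsuda, Komaki and Strawderman (2023, Theorem 3.1). The latter paper is the closest earlier work. It also proves that $\hat M_{\rm SVS}$ is inadmissible, and it examines finite-sample dominance numerically. Both papers obtain gains of order $N^{-2}$ from column-wise factors as well.

The prior $\pi_{\rm SVS}$ is designed for matrices of low rank, where much more can be gained. If $M$ has rank $r$, then Lemma 2 below gives
$$NR_N(\hat M_{\rm SVS},M)\to c_r+d_r,\qquad c_r=r(n+m-r),\quad d_r=(m-r)(m-r+1).\tag{2}$$
The low-rank behavior of the Efron–Morris estimator is similar (Matsuda and Strawderman, 2022). The term $c_r$ is the dimension of the set of rank-$r$ matrices, and $d_r$ is an excess that a gain of order $N^{-2}$ leaves untouched.

We ask how much of this excess can be removed without increasing the risk at any matrix, and prove the following.

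- An explicit prior has positive gain for all $M$ and $N$. Its gain is at least a constant times $N^{-1}$ on all matrices of rank at most $m-2$ (Theorem 1).
- Some admissible generalized Bayes estimators have positive gain for all $M$ and $N$, attain at least the limit (1), and reduce $d_r$ to less than $\min\{d_r,75e^{-d_r/47}\}$ for all $r\le m-2$ simultaneously (Theorem 2). When $m-r=20$, for example, the excess falls from $420$ to below $0.01$.
- Under dominance, the excess cannot be brought below $e^{-10d_r}$ locally uniformly. In the same sense, it cannot be reduced at all when $r\ge m-1$ (Theorem 3).

We also consider prediction of an independent $\widetilde Y$ with independent entries $\widetilde Y_{ij}\sim\mathrm N(M_{ij},1)$. Let $K_N(\hat p,M)$ be the Kullback–Leibler risk of a predictive density $\hat p$, and let $\hat p_{\rm SVS}$ be the Bayesian predictive density based on $\pi_{\rm SVS}$. Put
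$$G_N(\hat p,M)=2\{K_N(\hat p_{\rm SVS},M)-K_N(\hat p,M)\}.$$
With this normalization, the earlier result for prediction is again (1), and Theorem 2 covers prediction too.

Unlike the prior behind (1), our priors depend on $N$. Those of Theorem 2 come from applying complete class theorems to constructed procedures, and they may differ between estimation and prediction. The tuning constants below are not optimized, and we make no claim about the sample size at which the limits become accurate.

Section 2 collects the risk formulas that we need. Section 3 constructs the improvements, and Section 4 proves the lower bound.

## 2 Exact formulas of risk

We write $A\cdot B=\operatorname{tr}A^\top B$ and denote the operator norm by $\|\cdot\|_{\rm op}$. The letter $C$ stands for constants that depend only on $n$ and $m$. The results of this section hold also for $m=1$.

### 2.1 Estimation

Put $R=R_1$. An estimator $\delta$ for $N=1$ gives the estimator $\delta^{(t)}(Y)=t^{-1/2}\delta(t^{1/2}Y)$ for any real sample size $t>0$, and
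$$R_t(\delta^{(t)},M)=t^{-1}R(\delta,t^{1/2}M).\tag{3}$$
This operation preserves admissibility and rescales the prior of a generalized Bayes estimator. Let $\delta_0$ be $\hat M_{\rm SVS}$ for $N=1$. By homogeneity, $\hat M_{\rm SVS}=\delta_0^{(N)}$. We therefore take $N=1$ unless stated otherwise.

Let $F_0$ be the marginal density under $\pi_{\rm SVS}$, up to a constant, so that $\delta_0=Y+\nabla\log F_0$. Define
$$\operatorname{div}_0g=\operatorname{div}g+g\cdot\nabla\log F_0,\qquad D(g)=2\operatorname{div}_0g+\|g\|^2.$$
If $g$ is locally Lipschitz with derivatives of polynomial growth, Stein's lemma (Stein, 1974) gives
$$R(\delta_0+g,M)-R(\delta_0,M)=\mathrm E_M[D(g)].\tag{4}$$

Write the singular value decomposition as $Y=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_m$, and put $s_i=\sigma_i^2$. Let $\mathcal B=\{Z\in\mathbb R^{m\times k}:\|Z\|_{\rm op}\le1\}$. Formula (5) below is an integral form of the hypergeometric marginal of Matsuda and Komaki (2015).

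**Lemma 1.** *We may take*
$$F_0(Y)=\int_{\mathcal B}e^{-\|YZ\|^2/2}\,\mathrm dZ.\tag{5}$$
*Moreover, $\delta_0(Y)=\sum_i\hat\sigma_iu_iv_i^\top$ with $\hat\sigma_i=(1-\lambda_i)\sigma_i$, and the following hold.*

*(a) $0\le\lambda_i\le1$ and $s_i\lambda_i\le k$. In particular, $s_i-2k\le\hat\sigma_i^2\le s_i$ and $\|\delta_0(Y)-Y\|^2\le km$.*

*(b) The Jacobian $J$ of $\sigma\mapsto\hat\sigma$ is symmetric and satisfies $0\preceq J\preceq2I$.*

*(c) $\operatorname{div}_0(\delta_0B)=(m+1)\operatorname{tr}B$ for every constant $m\times m$ matrix $B$.*

*Proof.* We have $\pi_{\rm SVS}(M)\propto\int_{\mathbb R^{m\times k}}e^{-\|MX\|^2/2}\mathrm dX$. Gaussian convolution turns the integrand into
$$\det(I+X^\top X)^{-n/2}e^{-\|YZ\|^2/2},\qquad Z=X(I+X^\top X)^{-1/2}.$$
This substitution maps onto the interior of $\mathcal B$. In singular value coordinates it is $z_i=x_i(1+x_i^2)^{-1/2}$, and Lebesgue measure has density proportional to $\prod_i x_i^{|m-k|}\prod_{i<j}|x_i^2-x_j^2|$. Hence
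$$\mathrm dZ=\det(I+X^\top X)^{-(m+k+1)/2}\mathrm dX.$$
Since $m+k+1=n$, we obtain (5).

By invariance, let $Y$ be diagonal. Differentiating (5) and using sign changes of the rows $z_i$ of $Z$ gives the stated form of $\delta_0$. Here $\lambda_i\in[0,1]$ is the mean of $\|z_i\|^2$ under the normalized integrand. For a standard normal $m\times k$ matrix $\Gamma$,
$$F_0\propto\Big(\prod_i\sigma_i^{-k}\Big)\Pr\{\Gamma\in\operatorname{diag}(\sigma)\mathcal B\}.\tag{6}$$
The event is $\Gamma\Gamma^\top\preceq\operatorname{diag}(s)$, which increases with each $\sigma_i$. Thus $-s_i\lambda_i=\sigma_i\partial_i\log F_0\ge-k$, and (a) follows.

Next, $J=I+\nabla_\sigma^2\log F_0$. By (5), this is $I-\operatorname{diag}(\lambda)$ plus a covariance matrix, so $J\succeq0$. For the upper bound we use the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004). It states that, for a symmetric convex body $\mathcal K$, the standard Gaussian measure of $\operatorname{diag}(e^{t_1},e^{t_2},\dots)\mathcal K$ is log-concave in $(t_1,t_2,\dots)$. By (6), $\log F_0$ is therefore concave in $(\log\sigma_i)_i$. This is equivalent to $\nabla_\sigma^2\log F_0\preceq\operatorname{diag}(\lambda)$, which proves (b).

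Finally, let $\varphi$ be the standard normal density. Since $n-k=m+1$, a change of variables shows that
$$e^{t(m+1)\operatorname{tr}B}\int\varphi(Y-Me^{tB})\pi_{\rm SVS}(M)\,\mathrm dM$$
does not depend on $t$. Differentiating at $t=0$, the posterior mean of $(MB)\cdot(M-Y)$ is $(m+1)\operatorname{tr}B$. This posterior mean equals $F_0^{-1}\operatorname{div}(F_0\delta_0B)$, which proves (c). □

Taking $g=-\delta_0$ in (4) and using (c), we obtain
$$R(\delta_0,M)=2d_0+\|M\|^2-\mathrm E_M\|\delta_0\|^2,\qquad R(\delta_0,0)=\mathrm E_0\|\delta_0\|^2=d_0.\tag{7}$$

Now fix $0\le r<m$. For an $n\times m$ matrix $W$, let $W'$ be its lower right $(n-r)\times(m-r)$ block, padded with zeros when necessary. Let $\delta_0'$ be the estimator $\delta_0$ for matrices of this smaller size. The smaller problem has the same $k$, and (7) holds for it with $d_r$ in place of $d_0$.

**Lemma 2.** *Let $M=\operatorname{diag}(A,0)$, where $A$ is $r\times r$ and $A^{-1}\to0$. Let $Y=M+W$, where $W$ is fixed and $W'$ has distinct positive singular values. Then $\sigma_1,\dots,\sigma_r\to\infty$. For $j>r$, the quantities $\sigma_j$, $\hat\sigma_j$ and $u_jv_j^\top$ converge to their counterparts for $W'$ and $\delta_0'$.*

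*Consequently, for fixed $\xi$ and $\Theta$ with $\xi'=0$ and $\Theta=\Theta'$,*
$$R(\delta_0,M+\xi+\Theta)\to c_r+R(\delta_0',\Theta).\tag{8}$$

*Proof.* Weyl's inequality gives $\sigma_r\to\infty$ and $\sigma_{r+1}\le\|W\|$. Let $P$ and $Q$ project onto the orthogonal complements of the first $r$ right and left singular vectors of $Y$. Then $YP=QY$ is bounded, and so are $MP$ and $QM$.

Since $A^{-1}\to0$, the first $r$ rows of $P$ and the first $r$ columns of $Q$ tend to zero. Thus $P$ and $Q$ converge to coordinate projections. Also $QMP\to0$, because $MP$ is bounded and supported on the first $r$ rows. Hence $YP=QYP\to W'$, which gives the convergence of $\sigma_j$ and $u_jv_j^\top$.

The number $s_j\lambda_j$ is the mean squared norm of the $j$th row of $\Gamma$, given $\|\operatorname{diag}(\sigma)^{-1}\Gamma\|_{\rm op}\le1$. The first $r$ rows drop out of this condition in the limit, so $\hat\sigma_j$ converges as stated. For $i\le r$ we have $\sigma_i\lambda_i\le k/\sigma_i\to0$. Therefore
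$$\delta_0(Y)-M\to W-W'+\delta_0'(W').$$
Replace $W$ by $W+\xi+\Theta$ and integrate over a standard normal $W$. There are $c_r$ entries outside the block, and $\delta_0(Y)-Y$ is bounded, so dominated convergence gives (8). □

Equations (3), (7) and (8) imply (2) for $r<m$. For $r=m$ it follows directly from Lemma 1(a).

### 2.2 Prediction

We use two results of Brown, George and Xu (2008). Their Theorem 1, applied to $\pi_{\rm SVS}$, gives
$$2K_N(\hat p_{\rm SVS},M)=\int_N^{N+1}R_t(\delta_0^{(t)},M)\,\mathrm dt.\tag{9}$$
Their Theorem 5 states that generalized Bayes predictive densities form a complete class. The next proof embeds the observations in a Brownian motion, a device also used by Okudo and Komaki (2022).

**Lemma 3.** *Suppose that $\delta(Y)-Y$ is bounded and locally Lipschitz. For every $N$, there is a prior whose Bayesian predictive density $\hat p$ satisfies*
$$G_N(\hat p,M)\ge\int_N^{N+1}G_t(\delta^{(t)},M)\,\mathrm dt\quad\text{for all }M.$$

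*Proof.* Let $X_t=tM+B_t$, where $B$ is a standard matrix Brownian motion. We may take $Y=X_N/N$ and $\widetilde Y=X_{N+1}-X_N$. Given $Y$, solve
$$\mathrm d\Xi_t=\delta^{(t)}(\Xi_t/t)\,\mathrm dt+\mathrm dB_t,\qquad \Xi_N=NY,$$
and predict $\widetilde Y$ by the law of $\Xi_{N+1}-\Xi_N$.

The drift is locally Lipschitz and has linear growth. By Girsanov's theorem, this law has a density, and the expected Kullback–Leibler divergence from the conditional path law of $X$ to that of $\Xi$ is
$$\frac12\int_N^{N+1}R_t(\delta^{(t)},M)\,\mathrm dt.$$
Passing from paths to increments does not increase the divergence. Now apply (9) and the complete class theorem. □

## 3 Improving on singular value shrinkage priors at first order

We give two constructions. The first is an explicit prior whose gain has the right order. The second gives a nearly optimal constant.

### 3.1 Addition of direction-wise shrinkage

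For a symmetric $m\times m$ matrix $A$, put $e_A(Y)=\exp\{-\operatorname{tr}(YAY^\top)/2\}$. If $0\preceq A\preceq I$, then $e_A$ is the marginal density of a product measure $\Pi_A$, defined in an orthonormal eigenbasis of $A$ as follows. For an eigenvector $v$ with eigenvalue $\lambda>0$, the vector $Mv$ has the measure $(2\pi/\lambda)^{n/2}\mathrm N_n(0,(\lambda^{-1}-1)I)$. If $\lambda=0$, it has Lebesgue measure.

By (5), $\pi_{\rm SVS}$ is the uniform mixture of the measures $\Pi_{ZZ^\top}$. We add shrinkage in one random direction $w\in\mathbb R^m$:
$$\pi_\varepsilon=\int_{\mathcal B}\int_{\|w\|\le\varepsilon}\Pi_{\min(ZZ^\top+ww^\top,\,I)}\,\|w\|^{-3/2}\,\mathrm dw\,\mathrm dZ.$$
Here the minimum replaces each eigenvalue larger than one by one.

**Theorem 1.** *Let $m\ge2$ and $n\ge m+2$. There is $\varepsilon_0=\varepsilon_0(n,m)>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, let $\hat M$ be the generalized Bayes estimator under which $\sqrt N M$ has the prior $\pi_\varepsilon$. Then, for all $N$ and $M$,*
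$$G_N(\hat M,M)\ge\frac1{192N\,[\,N\{\sigma_{m-1}(M)^2+\sigma_m(M)^2\}+2n+\varepsilon^{-2}\,]}.$$

*Proof.* Take $N=1$ and $\varepsilon\le1/2$. Let $F_\varepsilon$ be the marginal density of $\pi_\varepsilon$, which is finite because $m\ge2$. Put
$$f(Y)=\int_{\|w\|\le\varepsilon}e^{-\|Yw\|^2/2}\|w\|^{-3/2}\,\mathrm dw,$$
and let $V(Y)$ be the mean of $\|w\|^2$ under the normalized integrand. Without the truncation at $I$, the integral defining $F_\varepsilon$ would equal $F_0f$.

*Step 1: the untruncated term.* By Lemma 1(a),
$$\operatorname{div}_0\nabla e_{ww^\top}\le\|w\|^2(\|Yw\|^2-n+k)\,e_{ww^\top}.$$
For $x\ge0$, integration by parts gives
$$\int_0^\varepsilon x\rho^2\,\rho^{m-1/2}e^{-x\rho^2/2}\mathrm d\rho\le\Big(m+\frac12\Big)\int_0^\varepsilon\rho^{m-1/2}e^{-x\rho^2/2}\mathrm d\rho.$$
Since $n-k=m+1$, polar coordinates in $w$ yield $\operatorname{div}_0\nabla f\le-Vf/2$. Therefore
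$$D(\nabla\log f)=\frac{2\operatorname{div}_0\nabla f}{f}-\|\nabla\log f\|^2\le-V.\tag{10}$$

*Step 2: the truncation error.* Write $[h]=|h|+\|\nabla h\|+|\Delta h|$, and set
$$A=ZZ^\top+ww^\top,\quad H=(A-I)_+,\quad q=\operatorname{tr}YAY^\top,\quad x=\operatorname{tr}YHY^\top.$$
The eigenvalues of $A$ are at most $1+\|w\|^2$. Hence $H\preceq\|w\|^2I$ and $H\preceq\|w\|^2A$, which give
$$x\le\|w\|^2q,\qquad\|\nabla x\|\le2\|w\|^2\sqrt q,\qquad0\le\Delta x\le2nm\|w\|^2.$$
From $e_{A-H}-e_A=\frac12\int_0^1x\,e_{A-uH}\,\mathrm du$ and $\|w\|^2\le1/4$, we obtain
$$[e_{A-H}-e_A]\le C\|w\|^2(1+q)^2e^{-3q/8}\le C\|w\|^2e^{-q/4}.$$

The left side vanishes unless $Z$ lies in the shell $\mathcal S_w=\{1-\|w\|^2<\|Z\|_{\rm op}^2\le1\}$. We claim that
$$\int_{\mathcal S_w}e^{-\|YZ\|^2/4}\mathrm dZ\le C\|w\|^2F_0(Y).$$
To see this, write $Z=\rho Z_0$ with $\|Z_0\|_{\rm op}=1$. In the shell, $\rho$ ranges over an interval of length at most $\|w\|^2$, and the integrand is at most $e^{-3\|YZ_0\|^2/16}$. For $\rho\le1/2$, the integrand of (5) is at least $e^{-\|YZ_0\|^2/8}$. Comparing along each ray proves the claim.

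Since $q=\|YZ\|^2+\|Yw\|^2$, it follows that
$$[F_\varepsilon-F_0f]\le CF_0\int_{\|w\|\le\varepsilon}\|w\|^{4-3/2}e^{-\|Yw\|^2/4}\mathrm dw\le C\varepsilon^2VF_0f.$$
The last step uses $\|w\|^2\le\varepsilon^2$ and the substitution $w=\sqrt2\,\tilde w$. Rescaling both $w$ and $Z$ in this way and using $[e_A]\le Ce^{-q/4}$, we also get $[F_0f]\le CF_0f$.

For $U(F)=2\Delta F/F-\|\nabla F\|^2/F^2$ we have $D(\nabla\log(F/F_0))=U(F)-U(F_0)$. The two bounds above, together with $F_\varepsilon\ge F_0f$, give
$$|U(F_\varepsilon)-U(F_0f)|\le C\varepsilon^2V.$$
By (10), for sufficiently small $\varepsilon$,
$$D(\nabla\log(F_\varepsilon/F_0))\le-V/2.\tag{11}$$

*Step 3: a lower bound on $V$.* In the basis $v_1,\dots,v_m$, write $w=(w_1,w_2)\in\mathbb R^{m-2}\times\mathbb R^2$. Put $\rho=\frac12(s_{m-1}+\varepsilon^{-2})^{-1/2}$.

Condition on $w_1$ with $\|w_1\|\le\varepsilon/2$. For $\|w_2\|\le\rho/2$, the conditional density at $2w_2$ is at least $2^{-3/2}e^{-1/8}$ times that at $w_2$. Since $4\cdot2^{-3/2}e^{-1/8}>6/5$, the disc of radius $\rho/2$ has conditional probability at most $5/6$. If instead $\|w_1\|>\varepsilon/2$, then $\|w\|>\rho/2$ automatically. Hence
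$$V\ge\frac{\rho^2}{24}=\frac1{96(s_{m-1}+\varepsilon^{-2})}.$$

Applying the Courant–Fischer formula to the last two right singular vectors of $M$ gives
$$\mathrm E_M[s_{m-1}]\le\sigma_{m-1}(M)^2+\sigma_m(M)^2+2n.$$
The theorem now follows from (3), (4), (11) and Jensen's inequality. □

Only the two smallest singular values enter this bound, whereas (1) involves $\|M\|$. The gain therefore persists however large the other singular values are.

### 3.2 Addition of rank-wise shrinkage

For $0\le r\le m-2$, consider the trailing part of $\delta_0$ and its squared norm:
$$X_r=\sum_{j>r}\hat\sigma_ju_jv_j^\top,\qquad T_r=\sum_{j>r}\hat\sigma_j^2.$$
In the limit of Lemma 2, $T_r$ has mean $d_r$ under a signal of rank $r$. We remove $X_r$ when $T_r$ is below about $2d_r$, in analogy with the positive-part estimator of Baranchik (1964). We also add a scalar shrinkage term, following Efron and Morris (1976) and Brown and Zhao (2009).

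Set
$$\kappa=32m^3,\qquad\alpha=\frac1{4m},\qquad a_r=2d_r-11\ge1,\qquad p_r=1+(r+1)\alpha<\frac54.$$
Let $L\ge4km\kappa$ be a constant. Put $s_0=L$, $\tau=\|Y\|^2+L$ and $\chi(x)=\min\{1,(2x-1)_+\}$. Define
$$\eta_r=\Big(\frac{\kappa a_r}{s_r}\Big)^{p_r},\qquad
\omega_r=\chi\Big(\frac{s_r}L\Big)\Big[\min\Big\{1,\Big(\frac{a_r}{T_r}\Big)^{p_r}\Big\}-\eta_r\Big]_+,$$
$$\delta_*(Y)=\delta_0(Y)-\sum_{r=0}^{m-2}\omega_rX_r-\frac\gamma\tau Y.\tag{12}$$
The cutoff $\eta_r$ costs some risk. Because $p_r$ increases with $r$, this cost can be paid by a term of lower rank or by the scalar term.

**Theorem 2.** *Let $m\ge2$ and $n\ge m+2$, and let $L$ be sufficiently large, depending only on $n$ and $m$. There are constants*
$$0\le b_r<\min\{d_r,\ 75e^{-d_r/47}\}\qquad(0\le r\le m-2)$$
*for which the following hold.*

*(i) The estimators $\hat M_N=\delta_*^{(N)}$ satisfy*
$$G_N(\hat M_N,M)\ge\frac{\gamma^2}{2N(N\|M\|^2+nm+L)}\qquad\text{for all }N\text{ and }M,\tag{13}$$
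$$\liminf_{N\to\infty}N^2G_N(\hat M_N,M)\ge\frac{\gamma^2}{\|M\|^2}\qquad\text{for all }M\ne0,\tag{14}$$
$$\liminf_{N\to\infty}NG_N(\hat M_N,M)\ge d_r-b_r\qquad\text{for all }M\text{ of rank }r\le m-2.\tag{15}$$
*The last bound is uniform over rank-$r$ matrices whose nonzero singular values are bounded away from zero. There is also a prior for $\sqrt NM$ whose generalized Bayes estimators are admissible and satisfy the same bounds.*

*(ii) There are priors, one for each $N$, whose Bayesian predictive densities satisfy (13)–(15), with $N+1$ in place of $N$ on the right side of (13).*

*Proof.* Call $r$ *active* at $Y$ if $\omega_r>0$. For an active $r$, the definition and Lemma 1(a) give
$$s_r>\frac L2,\qquad T_r<\frac{s_r}\kappa,\qquad\sum_{j>r}s_j\le T_r+2km\le\frac{2s_r}\kappa.\tag{16}$$
Thus $P_r=\sum_{j>r}v_jv_j^\top$ is smooth, with bounded first derivatives, near the support of $\omega_r$. Also $\omega_rT_r\le a_r$, so
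$$\|\omega_rX_r\|^2\le\min\{a_r,\ a_r^2/T_r\}.\tag{17}$$
Hence $g=\delta_*-\delta_0$ is bounded and locally Lipschitz, and (4) applies. The derivatives below are taken almost everywhere.

*Step 1: a single rank.* Let $r$ be active, and take $Y$ diagonal. The nonzero entries of the differential of $P_r$ are
$$(\mathrm dP_r)_{ij}=(\mathrm dP_r)_{ji}=-\frac{\sigma_i\,\mathrm dY_{ij}+\sigma_j\,\mathrm dY_{ji}}{s_i-s_j}\qquad(i\le r<j).$$
Since $X_r=\delta_0P_r$, Lemma 1(c) and (16) give
$$\begin{aligned}
\operatorname{div}_0X_r&=(m+1)(m-r)-\sum_{i\le r<j}\frac{\hat\sigma_i\sigma_i+\hat\sigma_j\sigma_j}{s_i-s_j}\\
&\ge d_r-\sum_{i\le r<j}\frac{2s_j}{s_i-s_j}\ \ge\ d_r-\frac{8m}\kappa.
\end{aligned}$$

The derivative of $s_r$ in the direction $X_r$ is zero. By Lemma 1(b),
$$X_r\cdot\nabla T_r=2\sum_{i,j>r}\hat\sigma_iJ_{ij}\hat\sigma_j\le4T_r.$$
Since $4p_r\le5$, we get $-X_r\cdot\nabla\omega_r\le5(\omega_r+\eta_r)$. Consequently,
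$$\begin{aligned}
D(-\omega_rX_r)&=-2\omega_r\operatorname{div}_0X_r-2X_r\cdot\nabla\omega_r+\omega_r^2T_r\\
&\le\Big(-2d_r+\frac{16m}\kappa+10+a_r\Big)\omega_r+10\eta_r\\
&=-\Big(1-\frac{16m}\kappa\Big)\omega_r+10\eta_r.
\end{aligned}$$
Where $r$ is inactive, $D(-\omega_rX_r)=0$ almost everywhere.

*Step 2: adding the terms.* Lemma 1(a) gives $\operatorname{div}_0(Y/\tau)\ge(nm-km-2)/\tau=\gamma/\tau$. Hence
$$D(-\gamma Y/\tau)\le-\gamma^2/\tau.$$

It remains to bound the cross terms in $\|g\|^2$. Let $r$ be active and $j<r$. Then $T_j\ge\hat\sigma_r^2\ge s_r/2$, so
$$2\omega_j\omega_rX_j\cdot X_r=2\omega_j\omega_rT_r\le\frac{2a_jT_r}{T_j}\,\omega_r\le\frac{4a_0}\kappa\,\omega_r.$$
From (16) and $\tau\ge s_r$, we also have
$$\frac{2\gamma}\tau\,\omega_rX_r\cdot Y\le\frac{4\gamma}\kappa\,\omega_r.$$
Since $16m+4ma_0+4\gamma=8m^3+12m^2-24m-8\le\kappa/2$, these bounds give
$$D(g)\le-\frac{\gamma^2}\tau-\frac12\sum_r\omega_r+10\sum_{r\ \rm active}\eta_r.\tag{18}$$

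*Step 3: paying for the cutoffs.* Fix an active $r$. Call $j\in\{1,\dots,r-1\}$ a *gap* if $s_j\ge2m\kappa s_{j+1}$.

Suppose that a gap exists, and let $j$ be the largest one. Then
$$s_j\ge L,\qquad a_j\le s_r\le s_{j+1}\le(2m\kappa)^ms_r,\qquad T_j\le ms_{j+1}.$$
The gap condition also gives $\eta_j\le\frac12\{a_j/(ms_{j+1})\}^{p_j}$. Therefore
$$\omega_j\ge\frac12\Big(\frac{a_j}{ms_{j+1}}\Big)^{p_j}\ge C^{-1}s_r^{-p_j}.$$
Since $p_r\ge p_j+\alpha$ and $s_r>L/2$, we obtain $\eta_r\le CL^{-\alpha}\omega_j$.

Suppose that no gap exists. Then $\|Y\|^2\le m(2m\kappa)^ms_r$, which for $r=0$ follows from (16). Thus $\tau\le Cs_r$ and $\eta_r\le C\tau^{-1-\alpha}$.

The constants do not depend on $L$. For large $L$, (18) therefore yields
$$D(g)\le-\frac{\gamma^2}\tau(1-C\tau^{-\alpha})\le-\frac{\gamma^2}{2\tau}.\tag{19}$$
Now (13) follows from (3), (4) and Jensen's inequality. For $Y=\sqrt NM+W$ we have $\tau/N\to\|M\|^2$, so the first bound in (19) and Fatou's lemma give (14).

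*Step 4: the first-order risk.* Let $M$ have rank $r\le m-2$, with its nonzero singular values tending to infinity. For $r=0$, simply take $M=0$. By invariance we may apply Lemma 2 with a standard normal $W$.

The terms of (12) with index $j<r$ tend to zero by (17). So does the scalar term when $r\ge1$. The terms with $j\ge r$ converge to functions of $W'$ supported on the lower right block. By dominated convergence,
$$R(\delta_*,M)\to c_r+b_r$$
for a number $b_r=b_r(L)\ge0$ that does not depend on the sequence of matrices. Together with (7) and (8), this proves (15) and its uniformity.

To bound $b_r$, let $L\to\infty$ with $W'$ fixed. The terms with $j>r$ vanish because of $\chi$, and the scalar term tends to zero. The limiting value of $\omega_r$ tends to $\min\{1,(a_r/T)^{p_r}\}$, where $T=\|\delta_0'(W')\|^2$. All added terms are bounded uniformly in $L$, so
$$b_r(L)\to\bar b_r=\mathrm E\big[T\{1-(a_r/T)^{p_r}\}_+^2\big]<\mathrm E[T]=d_r.$$

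It suffices to show that $\bar b_r<75e^{-d_r/47}$. This is immediate for $d_r=6$. Otherwise $d_r\ge12$, and so $a_r\ge d_r$.

The vector of singular values is a $1$-Lipschitz function of the matrix. By Lemma 1(b), $\sqrt T$ is thus a $2$-Lipschitz function of $W'$. Its mean is at most $\sqrt{d_r}$, so Gaussian concentration gives
$$\Pr(\sqrt T>\sqrt{d_r}+u)\le e^{-u^2/8}\qquad(u\ge0).$$
Using $1-x^{2p_r}\le\frac52(1-x)$ on $[0,1]$, we obtain
$$\bar b_r\le\frac{25}4\,\mathrm E(\sqrt T-\sqrt{a_r})_+^2\le50\exp\Big\{-\frac{(\sqrt{a_r}-\sqrt{d_r})^2}8\Big\}.$$
Finally, $\sqrt{a_rd_r}\le\sqrt2\,(d_r-11/4)$ gives $(\sqrt{a_r}-\sqrt{d_r})^2\ge0.171d_r-3.23$. The required bound follows.

*Step 5: priors.* Let $\mathcal C$ be the set of estimators whose risk nowhere exceeds that of $\delta_*$. It is a nonempty convex subset of $L^2(\mathrm N(0,2I))$, and it is closed by Fatou's lemma. Under the standard normal prior, the Bayes risk is a constant plus the squared distance from $Y/2$ in this space. It therefore has a unique minimizer over $\mathcal C$, and uniqueness makes this minimizer admissible.

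Every admissible estimator of a normal mean under quadratic loss is generalized Bayes (Brown, 1971). Rescaling by (3) completes (i). The bounds for $\delta_*^{(t)}$ hold for all real $t>0$, so (ii) follows from Lemma 3. □

By (14), the first-order gain (15) requires no sacrifice of the second-order gain (1).

## 4 Limits of improvement

We now show that, in estimation, the exponential order of $b_r$ and the range $r\le m-2$ are both sharp. To exclude superefficiency at isolated matrices, we take the worst case over an arbitrarily small neighborhood within the given rank. The proof combines a local minimax reduction in the spirit of Hájek (1972) with a mixture version of the constrained risk argument of Brown and Low (1996).

**Theorem 3.** *Let $m\ge2$ and $n\ge m+2$. Suppose that estimators $\hat M_N$ satisfy $G_N(\hat M_N,M)\ge0$ for all $N$ and $M$. Let $\mathcal U$ be a nonempty relatively open subset of the matrices of rank $r$, and define $b$ by*
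$$\liminf_{N\to\infty}\ \sup_{M\in\mathcal U}NR_N(\hat M_N,M)=c_r+b.$$

*(i) If $r\le m-2$, then $b\ge e^{-10d_r}$.*

*(ii) If $r\ge m-1$, then $b\ge d_r$.*

*Proof.* After a rotation, $\mathcal U$ contains $M_0=\operatorname{diag}(A,0)$ with $A$ an invertible $r\times r$ matrix. Put $\tilde\delta_N(Y)=\sqrt N\hat M_N(Y/\sqrt N)$. Then $R(\tilde\delta_N,\cdot)\le R(\delta_0,\cdot)\le nm$.

*Step 1: equicontinuity.* Any estimator $\delta$ with risk at most $nm$ satisfies
$$R(\delta,M)\le R(\delta,M+H)+Ch\qquad(0<h=\|H\|\le1).\tag{20}$$
Indeed, put $\ell(B)=\mathrm E_B\|\delta-M\|^2$, so that $\ell(B)\le\{R(\delta,B)^{1/2}+\|B-M\|\}^2$. Hölder's inequality for normal densities gives
$$\ell(M)\le e^{h/2}\,\ell(M+H)^{1/(1+h)}\,\ell(M-H/h)^{h/(1+h)}.$$
The weighted arithmetic–geometric mean inequality then gives (20).

*Step 2: reduction to the lower right block.* Fix $\epsilon>0$. On the $c_r$-dimensional space $\{\xi:\xi'=0\}$, choose a compactly supported probability measure $\mu$ whose Bayes risk in the standard normal location problem is at least $c_r-\epsilon$. Consider the means $\sqrt NM_0+\xi+\Theta$, where $\xi\sim\mu$ and $\Theta=\Theta'$ is fixed.

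The block $Y'$ is independent of $\xi$ and of the other entries of $Y$. Let $\psi_N(Y')$ be the conditional mean, given $Y'$, of the lower right block of $\tilde\delta_N$. This function does not depend on $\Theta$. By the choice of $\mu$ and Jensen's inequality,
$$\int R(\tilde\delta_N,\sqrt NM_0+\xi+\Theta)\,\mu(\mathrm d\xi)\ge c_r-\epsilon+R(\psi_N,\Theta).\tag{21}$$
If $r=m$, the block is empty and (21) gives $b\ge0=d_m$. Assume from now on that $r<m$. Dominance, (8) and (21) give
$$\limsup_NR(\psi_N,\Theta)\le R(\delta_0',\Theta)+\epsilon\quad\text{for all }\Theta.\tag{22}$$

Write $\xi_{11},\xi_{12},\xi_{21}$ for the blocks of $\xi$, and set
$$\Theta_N=\xi_{21}(\sqrt NA+\xi_{11})^{-1}\xi_{12}.$$
Uniformly on the support of $\mu$, we have $\Theta_N=O(N^{-1/2})$. The matrix $M_0+(\xi+\Theta_N)/\sqrt N$ has rank $r$ and lies in $\mathcal U$ for large $N$. Thus (20), and (21) with $\Theta=0$, give
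$$\liminf_NR(\psi_N,0)\le b+\epsilon.\tag{23}$$

Each functional $R(\cdot,\Theta)$ is convex and lower semicontinuous on $L^2(\mathrm N(0,I))$, and hence weakly lower semicontinuous. Take a weak limit along a subsequence attaining the limit inferior in (23), and then another weak limit as $\epsilon\to0$. By (22) and (23), we obtain an estimator $\psi$ with
$$R(\psi,\cdot)\le R(\delta_0',\cdot),\qquad R(\psi,0)\le b.\tag{24}$$

If $r=m-1$, then $\delta_0'$ is the generalized Bayes estimator for the Stein prior in dimension $k+2\ge3$. It is admissible (Brown, 1971), so (24) forces $b\ge R(\delta_0',0)=d_r$. This proves (ii).

*Step 3: a constrained risk bound.* Let $r\le m-2$ and $n'=n-r$. Choose $\beta>0$ such that
$$\frac{\beta^2}{n'+\beta}=2d_r+2.$$
Let the first column of $\Theta$ be uniform on the sphere of radius $\sqrt\beta$ in $\mathbb R^{n'}$, and let the other columns be zero.

Let $x$ be the largest squared singular value of $Y'$. Its mean is at least $n'+\beta$. By Lemma 1(a), $\|\delta_0'\|^2\ge(x-k)_+^2/x$, and this function of $x$ is increasing and convex. Since $n'\ge k$, Jensen's inequality gives $\mathrm E\|\delta_0'\|^2\ge2d_r+2$. Averaging (7) and (24) over $\Theta$, we find
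$$\beta-2\,\mathrm E[\psi\cdot\Theta]\le\mathrm E[R(\psi,\Theta)]\le\beta-2.$$
Hence $\mathrm E[\psi\cdot\Theta]\ge1$.

Let $\widetilde\Theta$ be an independent copy of $\Theta$. Changing the measure to that with mean zero and applying the Cauchy–Schwarz inequality gives
$$1\le R(\psi,0)\,\mathrm E\big[(\Theta\cdot\widetilde\Theta)e^{\Theta\cdot\widetilde\Theta}\big]\le b\,\mathrm E\big[e^{2\Theta\cdot\widetilde\Theta}\big].$$
Here $\Theta\cdot\widetilde\Theta$ has the law of $\beta u$, where $u$ is one coordinate of a uniform unit vector in $\mathbb R^{n'}$. Since $|u|\le1$ and $\mathrm E[e^{tu}]\le e^{t^2/(2n')}$,
$$\log\mathrm E\big[e^{2\Theta\cdot\widetilde\Theta}\big]\le2\min\Big\{\beta,\frac{\beta^2}{n'}\Big\}\le\frac{4\beta^2}{n'+\beta}=8d_r+8\le10d_r.$$
This proves (i). □

Theorems 2 and 3 show that, among estimators dominating $\hat M_{\rm SVS}$ at every sample size, the smallest locally uniform excess at rank $r\le m-2$ lies between $e^{-10d_r}$ and $75e^{-d_r/47}$, whatever $n\ge m+2$ is. The exact constant in the exponent remains open. We also do not know whether one prior, not rescaled with $N$, can achieve (13)–(15).
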